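\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Phase retrievable channels with Kraus operators of small rank]
{Phase retrievable quantum channels with Kraus operators of small rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
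A quantum channel has Schmidt number at most $k$ if it has a Kraus representation, of any length, by operators of rank at most $k$. For $1\le k<n$, let $R(n,k)$ be the least Choi rank of a phase retrievable channel of this kind with input space $\C^n$. For entanglement breaking channels ($k=1$) we prove that $R(n,1)=n-1+\lceil 2\sqrt{n-1}\,\rceil$ for all $n$ outside a set of density zero, and that this formula is never off by more than one. By comparison, the channels that Liu and Han build from phase retrievable frames need Choi rank about $4n$. In general, we prove that $R(n,k)-n/k$ has order $\sqrt{n/k}$ as $n/k\to\infty$, uniformly in $k$. It is asymptotic to $2\sqrt{n/k}$ when $k=o(n^{1/3})$. The exponent $1/3$ is optimal: a second construction gives a constant smaller than $2$ when $4n^{1/3}\le k=o(n)$.
\end{abstract}

\maketitle

\section{Introduction}

Let $H_A$ and $H_B$ be finite dimensional complex Hilbert spaces. A quantum channel $\Phi:B(H_A)\to B(H_B)$ is a map of the form
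$$
\Phi(T)=\sum_{j=1}^N A_jTA_j^*,\qquad \sum_{j=1}^N A_j^*A_j=I_{H_A}.
$$
The Kraus operators $A_j$ are not determined by $\Phi$, but their linear span is. Its dimension is the \emph{Choi rank} $Cr(\Phi)$, the smallest dimension of an environment with which $\Phi$ can be implemented (cf.\ \cite{Choi}). The \emph{Schmidt number} $SN(\Phi)$ is the least $k$ for which the Kraus operators can all be chosen of rank at most $k$. It measures the dimension of the entanglement that can survive the channel (cf.\ \cite{CK}). The channels with $SN(\Phi)=1$ are the entanglement breaking channels, which measure the input and then prepare a new state (cf.\ \cite{HSR}).

Liu and Han \cite{LH} call $\Phi$ \emph{phase retrievable} if there is a positive operator valued measure on $H_B$ whose statistics determine every pure input state. They studied how this property depends on the Kraus operators, and the subject has been developed further in \cite{CI,HL,LHN}. A unitary channel is phase retrievable and has Choi rank one. If the Schmidt number is restricted, then a larger environment is needed, and the following quantity records how much larger.

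\begin{defi}
For $1\le k<n$, let $R(n,k)$ be the minimum of $Cr(\Phi)$ over all phase retrievable channels $\Phi:B(H_A)\to B(H_B)$ with $\dim H_A=n$ and $SN(\Phi)\le k$. The dimension of $H_B$ and the number of Kraus operators are not restricted.
\end{defi}

Our aim is to give matching lower bounds and constructions for $R(n,k)$. We begin with the notation and the known facts that will be used. All Hilbert spaces are complex and finite dimensional.

\begin{itemize}
\item $x\otimes y$ is the operator $z\mapsto\langle z,y\rangle x$, and $\rho_x=x\otimes x$.
\item For a space $F$ of operators, $\ker F$ is the intersection of their kernels and $\ran F$ is the sum of their ranges.
\item $\alpha(d)$ is the number of ones in the binary expansion of $d$.
\item $\ell=\lceil n/k\rceil$.
\end{itemize}

\subsection{Pure-State Injectivity}

We call a completely positive map $\Psi$ \emph{pure-state injective} if $\Psi(\rho_x)=\Psi(\rho_y)$ implies $\rho_x=\rho_y$ for all vectors $x,y$, of any norm.

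\begin{prop}[{\cite[Proposition 1.4 and Lemma 2.4]{LH}}]\label{prop-LH}
The phase retrievable channels are exactly the pure-state injective ones. They satisfy $\Phi(x\otimes y)\ne0$ for all nonzero $x,y\in H_A$.
\end{prop}

The second assertion follows from the first. Indeed, if $\Phi(x\otimes y)=0$, then taking the trace gives $x\perp y$, so $\rho_{x+y}$ and $\rho_{x-y}$ are distinct and have the same image. In our constructions, trace preservation will be arranged afterwards by the usual normalization.

\begin{lem}\label{lem-norm}
Let $\Psi:B(H)\to B(K)$ be completely positive and pure-state injective, with $\dim H\ge n$. If $\Psi$ has Kraus operators $A_j$ of rank at most $k$ whose span has dimension at most $r$, then $R(n,k)\le r$.
\end{lem}

\begin{proof}
Restricting the $A_j$ to a subspace, we may assume that $\dim H=n$. For $x\ne0$ we have $\Psi(\rho_x)\ne\Psi(\rho_0)=0$, so $S=\sum_jA_j^*A_j$ is invertible. The operators $A_jS^{-1/2}$ define a channel with the required properties.
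\end{proof}

\subsection{The Output Dimension}

The next result is due to Heinosaari, Mazzarella and Wolf. It rests on nonembedding theorems for complex projective spaces.

\begin{prop}[{\cite[Theorem 6]{HMW}}]
Let $d\ge2$. If the expectation values of $M$ self-adjoint operators distinguish all pure states on $\C^d$, then $M>4d-4-2\alpha(d-1)$.
\end{prop}

Suppose that $\Phi:B(\C^d)\to B(\C^m)$ is a phase retrievable channel. Apply the proposition to the images under $\Phi^*$ of a basis of the traceless self-adjoint operators on $\C^m$. There are $m^2-1$ of them, so
\begin{equation}\label{eq-HMW}
m^2\ \ge\ 4d-2-2\alpha(d-1)\ \ge\ (2\sqrt d-1)^2\qquad(d\ge2).
\end{equation}
The second inequality holds because $2\alpha(d-1)+3\le2\log_2d+3\le4\sqrt d$. In particular $(m+1)^2\ge4d$, and this is also true for $d=1$.

\subsection{Kraus Operators of Small Rank}

The Kraus operators of a channel have no common kernel, which gives the trivial bound $R(n,k)\ge\ell$. Liu and Han showed that phase retrieval fails when $Cr(\Phi)>1$ and the ranges of the $A_j^*$ in a minimal Kraus family form a direct sum \cite[Proposition 3.5]{LH}. Their constructions with small Choi rank in \cite[Section 3]{LH} use an injective Kraus operator. They also obtained entanglement breaking phase retrievable channels from phase retrievable frames $\{f_j\}_{j=1}^N$ with linearly independent $f_j\otimes f_j$ \cite[Example 1.1]{LH}. These have Choi rank $N$, and $N\ge4n-O(\log n)$.

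Liu, Han and Nour proved that every Kraus family of a phase retrievable channel satisfies $\sum_j(\rank A_j)^2>4n-4-2\alpha(n-1)$ \cite[Theorem 7 and Corollary 8]{LHN}. Thus a representation by rank-one operators always has at least $4n-O(\log n)$ terms. This bounds the number of Kraus operators and not the dimension of their span. We will see that the least possible dimension is about four times smaller: for every $n\ge2$,
\begin{equation}\label{eq-main1}
n-1+\Big\lceil\sqrt{4n-2-2\alpha(n-1)}\,\Big\rceil\ \le\ R(n,1)\ \le\ n-1+\big\lceil\sqrt{4n-4}\,\big\rceil .
\end{equation}
The two sides differ by at most one, and they agree outside a set of density zero. For all $1\le k<n$ we prove that
\begin{align}
R(n,k)-\ell\ &>\ \max\Big\{2\sqrt\ell-2k-2,\ \ \sqrt{\tfrac{n}{3k}}-1\Big\},\label{eq-main2}\\
R(n,k)-\ell\ &<\ \min\Big\{2\sqrt\ell,\ \ \big(1+\tfrac1{\sqrt2}\big)\sqrt\ell+\tfrac{2\ell}{k}+30\Big\}.\label{eq-main3}
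\end{align}
So, as $n/k\to\infty$, phase retrievability costs an extra term of order $\sqrt{n/k}$ beyond the trivial bound. Its coefficient is $2$ when $k=o(n^{1/3})$ and is strictly smaller when $k\ge4n^{1/3}$. We do not determine the coefficient outside the range $k=o(n^{1/3})$.

Section 2 contains the lower bounds and Section 3 the constructions. In each section we treat $k=1$ first.

\section{Lower Bounds for the Choi Rank}

Let $A_1,\dots,A_N\in B(H_A,H_B)$ be nonzero operators of rank at most $k$, and let $\cK$ be their span. For a subspace $F\subseteq\cK$ put
$$
\psi(F)=\codim\ker F+\dim\ran F-k\dim F,\qquad G_F=\spn\{A_j:A_j\notin F\}.
$$
The next lemma controls $\psi$ when $F$ is enlarged along a minimal linear relation. For rank-one operators, this way of building up a family is used by Lovitz and Petrov \cite{LP}. For higher ranks there is a loss at each step, which we have to keep track of.

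\begin{lem}\label{lem-grow}
Let $F$ be a subspace of $\cK$.

(i) If $\ker F=\{0\}$, then $\psi(\cK)\le\psi(F)$.

(ii) The space $F\cap G_F$ is spanned by operators $L$ with the following property: by adjoining some of the $A_j$ to $F$ one obtains a subspace $F'\supsetneq F$ such that
$$
\psi(F')\le\psi(F)+k-\rank L .
$$
\end{lem}

\begin{proof}
(i) Adjoining one operator $A_j\notin F$ leaves the kernel trivial, raises $\dim F$ by one and raises $\dim\ran F$ by at most $k$. Repeat this until $\cK$ is reached.

(ii) Let $J=\{j:A_j\notin F\}$, and consider the space of all $c\in\C^J$ with $\sum_jc_jA_j\in F$. The map $c\mapsto\sum_jc_jA_j$ sends it onto $F\cap G_F$. Like every subspace of $\C^J$, it is spanned by its nonzero vectors of minimal support. Let $c$ be such a vector, let $\Lambda$ be its support, and put
$$
L=\sum_{j\in\Lambda}c_jA_j,\qquad F'=F+\spn\{A_j:j\in\Lambda\}.
$$
Then $|\Lambda|\ge2$. By minimality, $c$ is up to a scalar the only relation modulo $F$ supported in $\Lambda$. Hence $\dim F'=\dim F+|\Lambda|-1$.

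For $j\in\Lambda$ write $c_jA_j=V_jU_j$, where $U_j:H_A\to\C^{k_j}$ is surjective, $V_j$ is injective and $k_j\le k$. Let $U$ be the column operator formed by the $U_j$ and $V$ the row operator formed by the $V_j$, so that $VU=L$. Let $P$ be the orthogonal projection onto $(\ran F)^\perp$. In passing from $F$ to $F'$, the codimension of the kernel grows by $\delta_1=\dim U(\ker F)$ and the dimension of the range grows by $\delta_2=\rank PV$. Since $L\in F$, the operator $V$ vanishes on $U(\ker F)$, and $PVU=0$. These two facts give
$$
\rank L+\delta_1\ \le\ \rank U\ \le\ k|\Lambda|-\delta_2 .
$$
Therefore $\psi(F')-\psi(F)=\delta_1+\delta_2-k(|\Lambda|-1)\le k-\rank L$.
\end{proof}

For the rest of this section, the $A_j$ are Kraus operators of a phase retrievable channel $\Phi$, and
$$
n=\dim H_A>k,\qquad r=\dim\cK=Cr(\Phi),\qquad m=\dim\ran\cK .
$$
Thus $\psi(\cK)=n+m-kr$. We may regard $\Phi$ as a channel with output space $\ran\cK$, so \eqref{eq-HMW} holds with $d=n$. The Kraus family has the following analogue of the complement property of frames \cite{BCE}.

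\begin{lem}\label{lem-comp}
Let $\Omega\subseteq\{1,\dots,N\}$. If some $x\ne0$ satisfies $A_jx=0$ for all $j\notin\Omega$, then $\spn\{A_j:j\in\Omega\}$ has trivial kernel and dimension at least $\ell$.
\end{lem}

\begin{proof}
A vector $y$ in this kernel satisfies $\Phi(x\otimes y)=\sum_jA_jx\otimes A_jy=0$, so $y=0$ by Proposition \ref{prop-LH}. Fewer than $\ell$ operators of rank at most $k$ have a nontrivial common kernel, which gives the second assertion.
\end{proof}

\subsection{The Case of $SN(\Phi)=1$}

\begin{theo}\label{thm-EB}
If $k=1$, then $r\ge\min\{2n,\ n+m-1\}$. Consequently the lower bound in \eqref{eq-main1} holds for every $n\ge2$.
\end{theo}

\begin{proof}
The space $F=\C A_1$ has $\psi(F)=1$. As long as $F\cap G_F\ne\{0\}$, we can apply Lemma \ref{lem-grow}(ii) with $L\ne0$ and enlarge $F$ without increasing $\psi$. We arrive at a space $F_1$ with $\psi(F_1)\le1$ and $\cK=F_1\oplus G_{F_1}$. Repeating this with the family $\{A_j:A_j\notin F_1\}$, we obtain
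$$
\cK=F_1\oplus\dots\oplus F_p,\qquad\psi(F_i)\le1,
$$
where each $A_j$ lies in one summand and each summand is spanned by the $A_j$ in it.

Assume that $r<2n$. Let $P_i$ be the orthogonal projection onto $(\ker F_i)^\perp$. Then $\rank P_i\le\dim F_i$. Choose distinct unimodular numbers $\omega_1,\dots,\omega_p$. The system
$$
P_iy=\omega_iP_ix\qquad(1\le i\le p)
$$
imposes at most $r$ linear conditions on $2n$ unknowns, so it has a solution $(x,y)\ne(0,0)$. For $A_j\in F_i$ we get $A_jy=\omega_iA_jx$, and hence $\Phi(\rho_x)=\Phi(\rho_y)$. Therefore $x\ne0$ and $y=\omega x$ for a scalar $\omega$.

Since the $\omega_i$ are distinct, there is an index $i_0$ with $P_ix=0$ for all $i\ne i_0$. So $A_jx=0$ whenever $A_j\notin F_{i_0}$, and Lemma \ref{lem-comp} gives $\ker F_{i_0}=\{0\}$. By Lemma \ref{lem-grow}(i),
$$
n+m-r=\psi(\cK)\le\psi(F_{i_0})\le1 .
$$
This proves the first assertion. The second follows from \eqref{eq-HMW}, since the left side of \eqref{eq-main1} is less than $2n$.
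\end{proof}

\begin{rem}
The decomposition in the first paragraph of the proof is known. It is the two-factor case of the splitting theorem in \cite{LP}, and it is a form of Kneser's theorem for linear codes \cite{MZ}. The point of the rest of the proof is that, when $r<2n$, phase retrievability forces a single summand to have trivial kernel.
\end{rem}

\subsection{The General Case}

Put
$$
s=r-\ell+1,\qquad\lambda=kr-n .
$$
Then $1\le s\le r$ and $0\le\lambda<ks$. We first bound the output dimension. To keep the total loss in Lemma \ref{lem-grow} small, we choose the successive operators $L$ linearly independent.

\begin{prop}\label{prop-out}
We have $m\le ks+2\lambda<3ks$.
\end{prop}

\begin{proof}
We construct subspaces $F_0\subsetneq F_1\subsetneq\cdots$ of $\cK$ and linearly independent operators $L_1,L_2,\ldots\in\cK$ such that
\begin{equation}\label{eq-ind}
\dim F_i\ge s+i,\qquad\psi(F_i)\le ks+\sum_{p=1}^i(k-\rank L_p).
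\end{equation}
For $F_0$ take the span of any $s$ linearly independent Kraus operators.

Suppose that $F_i$ and $L_1,\dots,L_i$ have been found and that $\ker F_i\ne\{0\}$. By Lemma \ref{lem-comp} we have $\dim G_{F_i}\ge\ell$, and so
$$
\dim(F_i\cap G_{F_i})\ge(s+i)+\ell-r=i+1 .
$$
Hence one of the operators provided by Lemma \ref{lem-grow}(ii) lies outside the span of $L_1,\dots,L_i$. Call it $L_{i+1}$, and let $F_{i+1}$ be the corresponding space $F'$. Then \eqref{eq-ind} holds for $i+1$.

The process ends at some $i$ with $\ker F_i=\{0\}$. Complete $L_1,\dots,L_i$ to a basis of $\cK$ with $r-i$ Kraus operators. This basis has no common kernel, so
$$
n\le\sum_{p=1}^i\rank L_p+k(r-i),\qquad\text{that is,}\qquad\sum_{p=1}^i(k-\rank L_p)\le\lambda .
$$
Now Lemma \ref{lem-grow}(i) and \eqref{eq-ind} give $m-\lambda=\psi(\cK)\le\psi(F_i)\le ks+\lambda$.
\end{proof}

\begin{theo}\label{thm-lower}
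For all $1\le k<n$,
$$
R(n,k)>\ell+\sqrt{\tfrac n{3k}}-1\qquad\text{and}\qquad R(n,k)>\ell+2\sqrt\ell-2k-2 .
$$
\end{theo}

\begin{proof}
Choose $\ell-1$ linearly independent Kraus operators. Since $k(\ell-1)<n$, they annihilate a vector $x\ne0$. Hence the space $Y=\{Lx:L\in\cK\}$ has dimension at most $r-(\ell-1)=s$.

By Proposition \ref{prop-LH}, the conjugate linear map
$$
y\longmapsto\Phi(x\otimes y)=\sum_jA_jx\otimes A_jy
$$
is injective. Its values lie in $\spn\{u\otimes v:u\in Y,\ v\in\ran\cK\}$, which has dimension at most $sm$. By Proposition \ref{prop-out} we get $n\le sm<3ks^2$. Since $r=\ell+s-1$, this is the first inequality.

For the second, we show that the subspace
$$
X=\{y\in H_A:\ Ly\in Y\text{ for all }L\in\cK\},
$$
which contains $x$, is large. Let $P$ be the orthogonal projection onto $Y^\perp$, and let $\Omega=\{j:A_jx\ne0\}$. For $j\in\Omega$, the projection $P$ annihilates the nonzero vector $A_jx$ in the range of $A_j$, so $\rank PA_j\le k-1$. By Lemma \ref{lem-comp} there are $\ell$ linearly independent operators $A_j$ with $j\in\Omega$. Complete them to a basis of $\cK$ with $r-\ell$ further Kraus operators. Then $X$ is the intersection of the kernels of $PA_j$ over this basis, and therefore
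$$
\dim X\ \ge\ n-(k-1)\ell-k(r-\ell)\ =\ \ell-\lambda\ >\ \ell-ks .
$$
The restriction of $\Phi$ to $B(X)$ is a phase retrievable channel with output space $Y$. So \eqref{eq-HMW} and the sentence after it give $(s+1)^2\ge4\dim X>4\ell-4ks$. It follows that
$$
(s+1+2k)^2\ge(s+1)^2+4ks>4\ell .
$$
Thus $s>2\sqrt\ell-2k-1$, which is the second inequality.
\end{proof}

\section{Quantum Channels with Small Choi Rank}

Let $\cP_d$ be the space of complex polynomials in $z$ of degree less than $d$, identified with $\C^d$ through the coefficients. Let $\cQ_d$ be the span of the functions $z^i\bar z^{\,i'}$ on $\C$ with $0\le i,i'<d$. These functions are linearly independent.

Fix positive integers $a,b$, and put $r=a+b-1$ and $N=r^2$. Choose points $z_1,\dots,z_N$ such that $f\mapsto(f(z_j))_j$ is an isomorphism from $\cQ_r$ onto $\C^N$. For $\tau\in(0,\infty)^N$, let $\Psi_\tau:B(\cP_a)\to B(\C^b)$ be the completely positive map with the rank-one Kraus operators
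$$
A_jp=\sqrt{\tau_j}\,p(z_j)\,(1,z_j,\dots,z_j^{\,b-1})^t .
$$
Each $A_j$ is a $b\times a$ Hankel matrix, so their span has dimension at most $r$. Writing $\sigma_\tau(f)=\sum_j\tau_jf(z_j)$, we have
\begin{equation}\label{eq-Psi}
\Psi_\tau(p\otimes q)=\big[\sigma_\tau(p\,\bar q\,z^i\bar z^{\,i'})\big]_{0\le i,i'<b}.
\end{equation}
Since $N\ge a$, we also have $\Psi_\tau(\rho_p)\ne0$ for $p\ne0$. Up to a rescaling of the bases, the Hankel matrices form a symmetric subspace of qubits. States supported on it are well known, and one was used recently in \cite{JL} for a different purpose.

We will choose $\tau$ by a dimension count, as is done for generic frames in \cite{BCE,CEHV}. Dimensions of semialgebraic sets are real dimensions, and their basic properties can be found in \cite{BCR}.

\begin{lem}\label{lem-gen}
Let $\Theta$ be a semialgebraic set of dimension less than $c$. Let $\cC_\theta$, $\theta\in\Theta$, be a semialgebraic family of subspaces of $\cQ_r$, each of complex dimension at least $c$. Then for almost every $\tau$ the functional $\sigma_\tau$ annihilates no $\cC_\theta$.
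\end{lem}

\begin{proof}
For fixed $\theta$, the vectors $\tau\in\R^N$ with $\sigma_\tau(\cC_\theta)=0$ form a real subspace of dimension at most $N-c$. So the set of all such pairs $(\theta,\tau)$ has dimension less than $N$, and its projection to $\R^N$ has measure zero.
\end{proof}

\begin{lem}\label{lem-scalar}
The following holds for almost every $\tau$. Suppose that $0\le e<a$, that $p,q\in\cP_{a-e}$, and that $f=|p|^2-|q|^2$ is not identically zero. If $\sigma_\tau(f\cQ_{b+e})=0$, then $(b+e)^2<4(a-e)-4$.
\end{lem}

\begin{proof}
Fix $e$ with $(b+e)^2\ge4d-4$, where $d=a-e$. The coefficient matrix of $f$ is $\rho_p-\rho_q$, and we may scale it to have norm one. The self-adjoint $d\times d$ matrices of norm one and rank at most two form a semialgebraic set of dimension $\max\{4d-5,0\}<(b+e)^2$. Multiplication by a nonzero polynomial is injective, so $f\cQ_{b+e}$ is a subspace of $\cQ_r$ of dimension $(b+e)^2$. Now apply Lemma \ref{lem-gen} for each of the finitely many such $e$.
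\end{proof}

\subsection{The Case of $SN(\Phi)=1$}

\begin{theo}\label{thm-exact}
The bounds \eqref{eq-main1} hold for every $n\ge2$, and they differ by at most one. Moreover,
$$
R(n,1)=n-1+\big\lceil2\sqrt{n-1}\,\big\rceil
$$
for all but $O(\sqrt M\log M)$ of the integers $2\le n\le M$.
\end{theo}

\begin{proof}
Take $a=n$ and $b=\lceil2\sqrt{n-1}\,\rceil$, and choose $\tau$ as in Lemma \ref{lem-scalar}. If $\Psi_\tau(\rho_p)=\Psi_\tau(\rho_q)$, then by \eqref{eq-Psi} the functional $\sigma_\tau$ annihilates $(|p|^2-|q|^2)\cQ_b$. Since $b^2\ge4a-4$, the lemma with $e=0$ gives $|p|^2=|q|^2$, that is, $\rho_p=\rho_q$. So $R(n,1)\le a+b-1$ by Lemma \ref{lem-norm}. The lower bound is Theorem \ref{thm-EB}.

By the second inequality in \eqref{eq-HMW}, the two square roots in \eqref{eq-main1} differ by at most one, and so do their ceilings. The ceilings are equal unless $4n-2-2\alpha(n-1)\le j^2<4n-4$ for some integer $j\ge1$. For $n\le M$ there are at most $2\sqrt M$ choices of $j$, and each accounts for $O(\log M)$ values of $n$.
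\end{proof}

\begin{exam}
For $n=2,3,4,5,6,7$ the theorem gives $R(n,1)=3,5,7,8,10,11$. The first case it leaves undecided is $R(8,1)\in\{12,13\}$.
\end{exam}

\begin{rem}
In this construction $b\le n$, so Theorem \ref{thm-exact} remains true if we require $H_B=H_A$. A channel that is injective on all of $B(H_A)$ has $m\ge n$. If it is entanglement breaking, then its Choi rank is at least $2n-1$ by Theorem \ref{thm-EB}. Asking only for pure-state injectivity therefore saves, asymptotically, at least half of the environment.
\end{rem}

\subsection{The General Case}

Let $\mathrm{id}_k$ be the identity map on $B(\C^k)$. If $\Psi:B(H)\to B(K)$ has rank-one Kraus operators $A_j$, then $\Psi\otimes\mathrm{id}_k$ has the Kraus operators $A_j\oplus\dots\oplus A_j$ on $H^k$. They have rank $k$, and their span has the same dimension as that of the $A_j$. For $x=(x_1,\dots,x_k)\in H^k$,
\begin{equation}\label{eq-block}
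(\Psi\otimes\mathrm{id}_k)(\rho_x)=\big[\Psi(x_i\otimes x_j)\big]_{1\le i,j\le k}.
\end{equation}

\begin{prop}\label{prop-tensor}
For all $1\le k<n$ we have $R(n,k)\le R(\ell,1)<\ell+2\sqrt\ell$.
\end{prop}

\begin{proof}
Let $\Psi$ be a channel attaining $R(\ell,1)$. Suppose that $\rho_x$ and $\rho_y$ have the same image under $\Psi\otimes\mathrm{id}_k$. For $c\in\C^k$ put $x_c=\sum_ic_ix_i$ and $y_c=\sum_ic_iy_i$. By \eqref{eq-block} we have $\Psi(\rho_{x_c})=\Psi(\rho_{y_c})$, and so $\rho_{x_c}=\rho_{y_c}$ for every $c$. Comparing the coefficients of $c_i\bar c_j$ gives $x_i\otimes x_j=y_i\otimes y_j$, that is, $\rho_x=\rho_y$. Since $k\ell\ge n$, Lemma \ref{lem-norm} and Theorem \ref{thm-exact} finish the proof.
\end{proof}

For large $k$ we can do better. We take $b$ close to $\sqrt{2a}$, which for large $a$ is too small for $\Psi_\tau$ to be pure-state injective. The next lemma shows that the pairs which $\Psi_\tau\otimes\mathrm{id}_k$ fails to distinguish are nevertheless of a very special form. We will then avoid them by passing to a subspace.

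\begin{lem}\label{lem-pairs}
Let $b=\lceil\sqrt{2a}\,\rceil+24$. The following holds for almost every $\tau$ and every $k$. Suppose that $x,y\in\cP_a^k$, and that $\rho_x\ne\rho_y$ have the same image under $\Psi_\tau\otimes\mathrm{id}_k$. Then
$$
x=p\,g,\qquad y=q\,g,\qquad p,q\in\cP_{a-e},\quad g\in\cP_{e+1}^k,
$$
for some integer $e\ge0$ with $e+1\le(2-\sqrt2)\sqrt a$.
\end{lem}

\begin{proof}
Note that $b^2>2a+24b$. For pairs of polynomials $w=(p,q)$ and $w'=(p',q')$ write $[w,w']=p\,\overline{p'}-q\,\overline{q'}$. For a $2\times2$ matrix $M$ with entries in $\cP_a$ and rows $w_i=(p_i,q_i)$, put
$$
\cC_M=\sum_{i,j=1}^2[w_i,w_j]\,\cQ_b\ \subseteq\ \cQ_r .
$$
We first claim that, for almost every $\tau$,
\begin{equation}\label{eq-claim}
\sigma_\tau(\cC_M)=0\quad\Longrightarrow\quad\dim\cC_M<4b^2\ \text{ and }\ \det M\equiv0 .
\end{equation}
The first conclusion follows from Lemma \ref{lem-gen}, because the space of all $M$ has real dimension $8a<4b^2$.

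For the second, suppose that $\det M\not\equiv0$. Let $f_1,\dots,f_4$ be the entries of $M$, and let $D=\sum_if_i\cP_b$. Treat $\zeta=\bar z$ as an independent variable. The matrix with rows $(\bar p_j,-\bar q_j)$ is invertible over the field $\C(\zeta)$. Hence $[w_i,w_1]$ and $[w_i,w_2]$ have the same span over $\C(\zeta)$ as $p_i$ and $q_i$. It follows that $\sum_{i,j}[w_i,w_j]\cP_b$ contains $\dim D$ elements that are linearly independent over $\C(\zeta)$. Their products with $1,\zeta,\dots,\zeta^{b-1}$ lie in $\cC_M$ and are linearly independent over $\C$. Thus
$$
\dim\cC_M\ge b\dim D .
$$

Let $Z=\{h\in\cP_b^4:\sum_ih_if_i=0\}$, so that $\dim D=4b-\dim Z$. Let $u\in\{0,1,2,3\}$ be the dimension of the span of $Z$ over $\C(z)$. Some $u$ elements of $Z$ form a $u\times4$ matrix $\Gamma$ with a nonzero $u\times u$ minor. The projection onto the $u$ coordinates of this minor is injective on $Z$. So $\dim Z\le ub$, and
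$$
\dim\cC_M\ge(4-u)b^2 .
$$
On the other hand, by Cramer's rule $M$ is determined by $\Gamma$ and by its $4-u$ entries outside those coordinates. Therefore the semialgebraic set of matrices $M$ with $\det M\not\equiv0$ and a given value of $u$ has dimension at most
$$
2(4-u)a+8ub\ \le\ (4-u)(2a+24b)\ <\ (4-u)b^2 .
$$
Applying Lemma \ref{lem-gen} for each $u$ proves \eqref{eq-claim}.

Now fix $\tau$ satisfying \eqref{eq-claim} and Lemma \ref{lem-scalar}. Let $x,y$ be as in the statement, and let
$$
W=\spn\{(x_i,y_i):1\le i\le k\}\ \ne\ \{0\}.
$$
By \eqref{eq-Psi} and \eqref{eq-block}, we have $\sigma_\tau(\cC_M)=0$ whenever both rows of $M$ lie in $W$. So by \eqref{eq-claim} any two elements of $W$ are linearly dependent over $\C(z)$. Hence all elements of $W$ are polynomial multiples of one pair of coprime polynomials. Absorbing the greatest common divisor of the multipliers into this pair, we can write
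$$
W=\{(ph,qh):h\in E_0\},
$$
where $E_0$ is a space of polynomials with no common zero. Let $e$ be the largest degree occurring in $E_0$. Then $p,q\in\cP_{a-e}$, and $x=pg$, $y=qg$ for some $g\in\cP_{e+1}^k$. The function $f=|p|^2-|q|^2$ is not identically zero, since otherwise $y$ would be a unimodular multiple of $x$.

It remains to bound $e$. Choose $h_1\in E_0$ of degree $e$. Since $E_0$ has no common zero, there is a nonzero $h_2\in E_0$ that is coprime to $h_1$. Put $E=h_1\cP_b+h_2\cP_b\subseteq\cP_{b+e}$. If $h_2h\in h_1\cP_b$, then $h_1$ divides $h$. So $h_1\cP_b\cap h_2\cP_b$ has dimension at most $\max\{b-e,0\}$, and
$$
\dim E\ge\min\{b+e,\,2b\}.
$$
For the matrix $M$ with rows $(ph_1,qh_1)$ and $(ph_2,qh_2)$ we have
$$
\cC_M=f\cdot\spn\{h\,\overline{h'}:h,h'\in E\},\qquad\dim\cC_M=(\dim E)^2 .
$$
By \eqref{eq-claim} we get $\dim E<2b$. Hence $E=\cP_{b+e}$ and $\cC_M=f\cQ_{b+e}$. Lemma \ref{lem-scalar} now gives $b+e<2\sqrt a$, and so $e+1\le(2-\sqrt2)\sqrt a$.
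\end{proof}

The choice of a generic subspace in the next proof is a standard transversality argument (cf.\ \cite{BDES}).

\begin{theo}\label{thm-large}
For all $1\le k<n$,
$$
R(n,k)<\ell+\Big(1+\frac1{\sqrt2}\Big)\sqrt\ell+\frac{2\ell}k+30 .
$$
\end{theo}

\begin{proof}
If $k\le\sqrt\ell$ or $\ell<16$, this follows from Proposition \ref{prop-tensor}. So assume that $k>\sqrt\ell$ and $\ell\ge16$. Put $\gamma=1-1/\sqrt2$ and
$$
a=\big\lceil\ell+\gamma\sqrt\ell+2\ell/k+2\big\rceil,\qquad t=\lfloor\gamma k\sqrt a+a\rfloor+1 .
$$
Then $a\le\ell+2.3\sqrt\ell+3$. Hence $\sqrt a\le\sqrt\ell+2$ and $a+1\le2\ell$, and so
\begin{equation}\label{eq-t}
t\ \le\ k\big(\gamma\sqrt\ell+2\gamma+2\ell/k\big)\ \le\ k(a-\ell).
\end{equation}

Take $b$ and $\tau$ as in Lemma \ref{lem-pairs}. Let $\mathcal B$ be the semialgebraic set of pairs $(x,y)$ for which $\rho_x\ne\rho_y$ have the same image under $\Psi_\tau\otimes\mathrm{id}_k$. By that lemma,
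$$
\dim\mathcal B\ \le\ 2\big((2-\sqrt2)k\sqrt a+2a\big)\ =\ 4(\gamma k\sqrt a+a)\ <\ 4t .
$$
The two vectors of a pair in $\mathcal B$ are linearly independent, because $\Psi_\tau\otimes\mathrm{id}_k$ annihilates no nonzero $\rho_x$. So for each $(x,y)\in\mathcal B$, the linear maps $T:\cP_a^k\to\C^t$ with $Tx=Ty=0$ form a subspace of real codimension $4t$. As in the proof of Lemma \ref{lem-gen}, for almost every $T$ the kernel of $T$ contains no pair from $\mathcal B$.

For such a $T$, the restriction of $\Psi_\tau\otimes\mathrm{id}_k$ to $B(\ker T)$ is pure-state injective. By \eqref{eq-t}, $\dim\ker T\ge ka-t\ge k\ell\ge n$. Lemma \ref{lem-norm} gives
$$
R(n,k)\le a+b-1\le a+\sqrt{2a}+24\le\ell+(\gamma+\sqrt2)\sqrt\ell+\frac{2\ell}k+27+2\sqrt2 ,
$$
and $\gamma+\sqrt2=1+1/\sqrt2$.
\end{proof}

This completes the proof of \eqref{eq-main2} and \eqref{eq-main3}.

\begin{coro}
Define $c(n,k)$ by $R(n,k)=n/k+c(n,k)\sqrt{n/k}$, and let $n$ and $k$ vary so that $n/k\to\infty$.

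(i) We always have $1/\sqrt3-o(1)\le c(n,k)\le2+o(1)$.

(ii) If $k=o(n^{1/3})$, then $c(n,k)\to2$.

(iii) If $k\ge4n^{1/3}$, then $c(n,k)\le1.96+o(1)$. If $k/n^{1/3}\to\infty$, then $c(n,k)\le1+1/\sqrt2+o(1)$.
\end{coro}

\begin{proof}
Put $\beta=k/\sqrt{n/k}=(k^3/n)^{1/2}$. Since $0\le\ell-n/k<1$, dividing \eqref{eq-main2} and \eqref{eq-main3} by $\sqrt{n/k}$ gives
$$
\max\Big\{2-2\beta,\ \frac1{\sqrt3}\Big\}-o(1)\ \le\ c(n,k)\ \le\ \min\Big\{2,\ 1+\frac1{\sqrt2}+\frac2\beta\Big\}+o(1).
$$
This contains (i). In (ii) we have $\beta\to0$. In (iii) we have $\beta\ge8$ and $\beta\to\infty$, respectively.
\end{proof}

\end{document}
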